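\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Step}{\textnormal{\textsc{Step}}}
\newcommand{\Reduce}{\textnormal{\textsc{Reduce}}}

\title{Distributed Monotone Variational Inequalities with Optimal Rate\\ and a Bounded Number of Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
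We study monotone variational inequalities (VIs) in $\R^d$ that are solved by $K$ processors, each making $T$ calls to a stochastic oracle of variance $\sigma^2$. No smoothness is assumed. The quantized extra-gradient method of Ramezani-Kebrya et al.\ uses $2T$ communication rounds for a gap of order $1/\sqrt{KT}$. We propose quantized localization (Q-Loc), whose number of rounds depends on \emph{neither $T$ nor $K$}. Once $T$ exceeds a polynomial in $d$ times a polylogarithmic factor, Q-Loc attains the optimal gap $O(\sigma D/\sqrt{KT})$ on a domain of radius $D$, with an absolute constant, in $d^{O(1)}$ rounds. The total number of bits sent by a processor is polylogarithmic in $KT$. If the constant in the rate may depend on $d$, then $O(d\log d)$ rounds suffice. This is optimal up to the logarithm: every protocol with fewer than $d/2$ rounds loses a power of $K$, whatever the length of its messages.
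\end{abstract}

\section{Introduction}
Convex minimization, convex--concave saddle-point problems and monotone games are all instances of the \emph{monotone variational inequality} problem \citep{FP03}. An operator $A:\R^d\to\R^d$ is monotone if $\ip{A(x)-A(y)}{x-y}\ge0$ for all $x,y$, and the task is to approximate a point $x^*$ with
\begin{equation}\tag{VI}\label{eq:VI}
\ip{A(x^*)}{x-x^*}\ge 0\quad\text{for all }x\in\R^d .
\end{equation}

When $A$ is available only through noisy samples, the sampling can be shared among $K$ processors. With $T$ samples each, the best possible error is of order $1/\sqrt{KT}$. A method that attains this order has \emph{linear speedup}. For their method Q-GenX with a fixed quantizer of relative variance $\epsilon_Q$, \citet[Theorem 3]{QGenX} state the bound
\begin{equation}\label{eq:old}
\E[\Gap]=O\Big(\frac{(\sqrt{\epsilon_Q}\,M+\sigma)D^2}{\sqrt{KT}}\Big),
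\end{equation}
where $M$ bounds the samples, $\sigma^2$ bounds their variance and $D$ is the radius of the test domain. Quantization shortens the messages, but every processor still sends $2T$ of them.

This leaves three questions: 1) can linear speedup be kept with a number of rounds that is bounded uniformly in $T$ and $K$? 2) can $M$ and $\epsilon_Q$ be removed from the rate at the same time? 3) how many rounds are necessary? We answer the first two positively and settle the third up to a factor $\log d$.

\subsection{Summary of contributions}
\begin{itemize}
\item Under the noise assumption of \eqref{eq:old}, and for $T\ge d^{O(1)}\log^3(2dKTM/\sigma)$, we obtain expected gap $O(\sigma D/\sqrt{KT})$ with an absolute constant and $d^{O(1)}$ rounds. The total communication of a processor drops from linear to polylogarithmic in $T$.
\item With a dimension-dependent constant in the rate, $O(d\log d)$ rounds suffice. The main new step removes a variable from the problem once the region under search is thin enough in that direction for the noise to be harmless.
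\item We show that linear speedup for all $K$ requires at least $d/2$ rounds, even with unlimited messages and adaptive local queries.
\end{itemize}

\subsection{Related work}
\citet{QODA} replace the extra-gradient step of Q-GenX by an optimistic step and allow layer-wise quantization. Their method communicates in every iteration. For smooth problems in high dimension, known lower bounds require a number of rounds that grows polynomially with the inverse accuracy \citep{WBSS21,BSG20}. A single round can suffice under strong convexity and additional smoothness, when $K$ is not too large \citep{ZDW13}.

In fixed dimension, cutting-plane methods use a number of rounds that grows logarithmically with the sample size. \citet{SPCZ25} obtain linear speedup up to logarithms with $\tilde O(d^2)$ bits per client. They treat convex minimization with noisy function values and isotropic sub-Gaussian gradient noise. Under a variance bound alone, the stochastic cutting-plane method of \citet{MOSZ25} loses a factor $d$ in the number of samples. The closest work on rounds is that of \citet{DRY18}, who nearly recover the sequential rates of convex minimization with $O(d\log\log n)$ batches of $n$ queries. Our number of rounds does not grow with the sample size, our rate has no logarithmic loss, and we treat all bounded monotone operators without function values.

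Several of our tools are known. We use center-of-gravity cuts \citep{Lev65,New65}, accuracy certificates \citep{NOR10} with inexact oracles \citep{GGD23}, $\varepsilon$-nets \citep{HW87,BEHW89}, unbiased rounding \citep{QSGD} and stochastic approximation \citep{NJLS09}. The lower bound hides information in nested small balls, an idea used by \citet{DRY18}. Our version also covers queries that are adaptive within a round.

\section{Problem setup}
Let $d\ge2$, let $A$ be monotone, and let $\mathcal C$ be a compact test domain contained in the ball $\B$ of radius $D$ around a given point $X_0$. We measure the error of $\hat x$ by the restricted gap function \citep{Nes07},
\begin{equation}\tag{Gap}
\Gap_{\mathcal C}(\hat x)=\sup_{y\in\mathcal C}\ip{A(y)}{\hat x-y}.
\end{equation}
An oracle call at $x$ returns $g(x;\omega)$ for a fresh independent sample $\omega$. We use the absolute noise model of \citet{QGenX}.

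\begin{assumption}[Absolute noise]\label{as:noise}
For all $x$ we have $\|g(x;\omega)\|\le M$ almost surely, $\E g(x;\omega)=A(x)$, and $\E\|g(x;\omega)-A(x)\|^2\le\sigma^2$.
\end{assumption}

Since $\sigma=M$ is always admissible, we take $0<\sigma\le M$. We put $\Lambda=\log(2dKTM/\sigma)$. In the algorithm and the proofs we translate and rescale so that $\B$ is the unit ball.

A \emph{mixture} is a finitely supported probability measure $\pi$ on $\B$. Its affine function and its residual are
\[
\ell_\pi(y)=\int\ip{A(x)}{x-y}\,d\pi(x),\qquad \Res(\pi)=\max_{y\in\B}\ell_\pi(y)\le 2M .
\]
By monotonicity, the mean of $\pi$ has gap at most $\Res(\pi)$. For an affine function $\ell$ we write $\|\ell\|=\max_{\B}|\ell|=|\ell(0)|+\|\nabla\ell\|$.

\section{Quantized localization}
\subsection{System model and proposed algorithm}\label{sec:model}
There are $T$ time steps. In each step, each processor may call the oracle once, at a point that depends on its own earlier answers and on the messages received. A \emph{round} is a moment between steps at which every processor may broadcast a message. The output is a function of the messages. We count oracle calls, rounds and bits, and we do not count arithmetic.

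Q-Loc consists of several independent \emph{runs}, each returning a mixture. A run has a time budget $\tau$. Within a run we rescale $A$, $M$ and $\sigma$ by a common factor so that
\begin{equation}\label{eq:units}
\sigma^2=K\tau .
\end{equation}
The goal is then a residual that is bounded independently of $K$ and $\tau$.

\paragraph{The ledger.} A run records triples $(\pi_k,\hat\ell_k,t_k)$, where $\hat\ell_k$ is an estimate of $\ell_{\pi_k}$ and $t_k$ is a tolerance. An entry is \emph{accurate} if $\|\hat\ell_k-\ell_{\pi_k}\|\le t_k$. At the end, the run finds a probability vector $\lambda$ attaining
\begin{equation}\label{eq:V}
V=\min_\lambda\max_{y\in\B}\sum_k\lambda_k\big(\hat\ell_k(y)+t_k\big)=\max_{y\in\B}\min_k\big(\hat\ell_k(y)+t_k\big),
\end{equation}
and returns $\sum_k\lambda_k\pi_k$. The second equality is the minimax theorem. By Carath\'eodory's theorem we take $\lambda$ with at most $d+2$ nonzero entries. If all entries are accurate, the returned mixture has residual at most $V$.

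\begin{definition}[Instance, query and cut]
An \emph{instance} $(P,F)$ consists of a known convex body $P$ in the unit ball of $\R^m$, $0\le m\le d$, and an operator
\[
F(x)=\Pi\int A\,d\pi_x+n(x),\qquad x\in P .
\]
The orthogonal projection $\Pi:\R^d\to\R^m$, the vectors $n(x)$ and the mixtures $\pi_x$ are known, and each $\pi_x$ has at most $2^{d-m}$ atoms. To \emph{query} $x$ at tolerance $t$ is to compute an estimate $\hat\ell$ of $\ell_{\pi_x}$, record $(\pi_x,\hat\ell,t)$, and set $\hat F(x)=-\Pi\nabla\hat\ell+n(x)$. The associated \emph{cut} is the set
\begin{equation}\tag{Cut}\label{eq:cut}
\{y:\ip{\hat F(x)}{y-x}\le4t\}.
\end{equation}
\end{definition}
The first instance is $(\B,A)$, with $\pi_x$ the point mass at $x$. An accurate query gives $\|\hat F(x)-F(x)\|\le t$.

If the uniform distribution on $P$ has mean $c$ and covariance $\Sigma$, we call $c$ the \emph{center} of $P$ and $E=\{\Sigma^{1/2}w:\|w\|\le1\}$ its \emph{ellipsoid}. Let $|\cdot|$ be the norm with unit ball $E$, and $|\cdot|_*$ its dual. The principal semi-axes $e_1,\dots,e_m$ of $E$ have Euclidean lengths $2^{-a_i(P)}$, ordered so that $a_1(P)\ge\dots\ge a_m(P)\ge0$. With a large absolute integer $C_0\ge100$, put
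\[
\rho=\frac1{80d},\quad b=\lceil40+6\log d\rceil,\quad W=40d^2,\quad j_0=C_0bd,\quad j_1=\max\{j_0,\lceil\log K\rceil\}.
\]

\begin{definition}[Localization step]
$\Step(i)$ repeats the following, where $c$ and $E$ belong to the current body. Take one \emph{test point}, queried at tolerance $2^i$, in each of the $2m$ \emph{test ellipsoids} $c\pm e_k/40+\rho E$. If some test point has $|\hat F(x)|_*\ge80\cdot2^i$, intersect the body with its cut. Otherwise stop.
\end{definition}

An \emph{$i$-net} of $P$ is a set of at most $2^{i/2}$ points of $P$ that meets every ellipsoid contained in $P$ of volume at least $2^{-i/4}\vol P$. Such nets exist for $i\ge j_0$ (Appendix~\ref{app:facts}). They allow one round to supply the test points of many later steps. When $m=0$, the body is a single point of volume $1$. That point is the net and the only test point, and no cut is made.

\begin{algorithm}[t]
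\caption{One run of Q-Loc with time budget $\tau$.}\label{alg}
\begin{enumerate}
\item Let $J=\max\{j_1+1,\lceil\log(2M)\rceil\}$. Starting from $(\B,A)$, processor 1 executes $\Step(J-1),\dots,\Step(j_1)$ alone and then broadcasts its estimates. Set $j\leftarrow j_1$.
\item While $j>j_0$, execute a \emph{phase}:
\begin{enumerate}
\item Set $P_0\leftarrow P$. In one round, query an $i$-net of $P_0$ at tolerance $2^i$ for every $j_0\le i<j$.
\item While $j>j_0$ and $\vol P\ge2^{bd-(j-1)/4}\vol P_0$, set $j\leftarrow j-1$ and execute $\Step(j)$ with test points from the $j$-net. This needs no communication.
\item If $j_0<j\le j_1/W$ and $a_1(P)\ge Wj$, execute $\Reduce(j)$ from Section~\ref{sec:reduce}.
\end{enumerate}
\item Optionally, execute the refinement of Appendix~\ref{app:b}.
\item Return the mixture given by \eqref{eq:V}.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} describes a run. We prove that, with accurate queries, a step uses at most $q=O(d^2\log d)$ test points and line 2 uses at most $R_0=O(d\log d)$ rounds. If one of these bounds would be exceeded, or an instruction cannot be carried out, the run returns the point mass at the origin.

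\paragraph{Combining runs.} In the original units let $\varepsilon=\sigma/\sqrt{KT}$ and $I=\lceil\log(2M/\varepsilon)\rceil$. Q-Loc executes runs $i=1,\dots,I$ with budgets $\tau_i=\lfloor T/(8i^2)\rfloor$, interleaved so that they share their rounds. Let $\pi^i$ be their outputs. One more round gives an estimate $\hat\ell^i$ of each $\ell_{\pi^i}$, with sample size $K\tau_i$. Q-Loc outputs the mean of the $\pi^i$ that minimizes $\max_\B\hat\ell^i+i^4\varepsilon$.

\subsection{Encoding}\label{sec:enc}
To estimate $\ell_\pi$ with \emph{sample size} $n\le KT$, make $n_x=\lceil n\pi(x)\rceil$ oracle calls at each atom $x$, spread evenly over a group of processors. An answer $g$ at $x$ contributes $(\pi(x)/n_x)(\ip gx,-g)\in\R^{d+1}$. Each processor adds up its contributions. It then rounds each coordinate at random, without bias, to an adjacent multiple of $\sigma/(K\sqrt{dT})$ and sends the result. The sum of the messages is the coefficient vector of $\hat\ell$.

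In line 1, a query at tolerance $2^i$ has sample size $\lceil K\tau2^{-3i/2}\rceil$. In line 2, each round is preceded by $s=\lfloor\tau/(4R_0)\rfloor$ time steps. There a query at tolerance $2^i$ has sample size $\lceil K2^{-i}\rceil s$ and its own group of $\lceil K2^{-i}\rceil+2^d$ processors.

\subsection{Adaptive dimension reduction}\label{sec:reduce}
Lines 2(a) and 2(b) divide $j$ by at least $1+1/(5d)$ in each phase but the last. By themselves they give $O(d\log\log K)$ rounds. To remove the dependence on $K$, observe that a phase ends only after the body has lost much of its volume. Repeated losses make some axis very short. Along such an axis even crude estimates are informative, so the corresponding variable can be solved for on a whole grid of values of the other variables.

$\Reduce(j)$ does this in two rounds. Here $c$, $E$ and $|\cdot|$ refer to the input body $P$. Put
\[
U=2^j,\quad\theta=U^{-3},\quad t=U^{12d},\quad H=U^5t,\quad\eta=(HU^7)^{-1},\quad t'=U^{38d^2},
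\]
and write $S^\theta=c+(1-\theta)(S-c)$. We use coordinates $x=(\bar x,z)$, where $z$ is the Euclidean coordinate along the shortest axis $e_1$ and a bar denotes projection onto $e_1^\perp$. Then $|x|^2=|\bar x|^2+(2^{a_1}z)^2$. The two components of $F$ are $F_\perp$ and $F_z$.

\paragraph{First round: trimming.} Query a maximal $U^{-5}$-separated subset of $P$, in the norm $|\cdot|$, at tolerance $t$. Let $P_1$ be the intersection of $P$ with all the cuts, and let $P_2=P_1^\theta$. The new body $P^\flat$ is the projection of $P_2^\theta$.

\paragraph{Second round: elimination.} Let $\mathcal N$ be a maximal $\eta$-separated subset of $P^\flat$, again in the norm $|\cdot|$. For $v\in\mathcal N$, divide the segment $\{x\in P_2:\bar x=v\}$ into $\lceil4d/\eta\rceil$ equal parts. Query all division points, including the ends, at tolerance $t'$. Define a probability measure $\nu_v$ on this segment as follows.
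\begin{itemize}
\item If $\hat F_z\ge0$ at the lower end, $\nu_v$ is the point mass there.
\item Otherwise, if $\hat F_z\le0$ at the upper end, $\nu_v$ is the point mass there.
\item Otherwise $\hat F_z$ changes sign between two adjacent points, and $\nu_v$ mixes these so that $\int\hat F_z\,d\nu_v=0$.
\end{itemize}
The known function
\begin{equation}\label{eq:phi}
\varphi_v(w)=\max\Big\{\int\hat F_z(x)(z-z')\,d\nu_v(x):(w,z')\in P_2\Big\}
\end{equation}
is concave on $\bar P_2$. Let $-n_v$ be a supergradient at $v$, and set
\[
F^\flat(v)=\int F_\perp\,d\nu_v+n_v,\qquad\pi^\flat_v=\int\pi_x\,d\nu_v(x).
\]
Any other $v\in P^\flat$ inherits $\nu_v$, $F^\flat(v)$ and $\pi^\flat_v$ from a nearest point $v^\circ\in\mathcal N$. The result $(P^\flat,F^\flat)$ is an instance of dimension $m-1$.

\section{Theoretical guarantees}
We begin with the accuracy and the cost of one estimate. All proofs are in the appendix.

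\begin{proposition}[Variance and code-length bounds]\label{prop:enc}
The estimate of Section~\ref{sec:enc} uses at most $n+|\operatorname{supp}\pi|$ oracle calls. It is unbiased and satisfies $\E\|\hat\ell-\ell_\pi\|^2\le5\sigma^2/n$. Each processor in the group sends $O(d\Lambda)$ bits.
\end{proposition}

\begin{theorem}[Q-Loc under absolute noise]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A$ be monotone, let Assumption~\ref{as:noise} hold, and let $K\ge1$ and $T\ge d^C\Lambda^3$. Let $\hat x$ be the output of Q-Loc.
\begin{enumerate}
\item[(a)] Without the refinement, Q-Loc uses $R\le Cd\log d$ rounds and
\[
\E[\Gap_{\mathcal C}(\hat x)]\le d^{Cd}\,\frac{\sigma D}{\sqrt{KT}} .
\]
\item[(b)] With the refinement, Q-Loc uses $R\le d^C$ rounds and
\[
\E[\Gap_{\mathcal C}(\hat x)]\le C\,\frac{\sigma D}{\sqrt{KT}} .
\]
\end{enumerate}
In both cases each processor sends at most $CRd\Lambda^2$ bits in total, except that processor 1 sends up to $d^C\Lambda^3$ further bits.
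\end{theorem}

Compared with \eqref{eq:old}, part (b) removes the term $\sqrt{\epsilon_Q}M$ and replaces $2T$ rounds by a number that depends only on $d$. Its rate is optimal up to an absolute constant even with unrestricted communication (Remark~\ref{rem:rate}). Part (a) concerns fixed $d$ and growing $K$. In that regime its number of rounds is nearly optimal.

\begin{theorem}[Lower bound on the number of rounds]\label{thm:lower}
Let $d\ge2$, $R\ge1$ and $\gamma>R/d$. There is $c_0=c_0(d,R,\gamma)>0$ such that the following holds for all $K,T,\sigma,D$. For every protocol with $R$ rounds, possibly randomized and with unlimited messages, there are a monotone operator with a solution of \eqref{eq:VI} in the interior of $\B$, and an oracle satisfying Assumption~\ref{as:noise} with $M=\sigma$, for which
\[
\E[\Gap_\B(\hat x)]\ge c_0\,\frac{\sigma D}{K^\gamma\sqrt T}.
\]
\end{theorem}

If $R<d/2$, we can take $\gamma<1/2$. Hence the least number of rounds that gives the rate $O_d(\sigma D/\sqrt{KT})$ for all $K$ and all sufficiently large $T$ lies between $d/2$ and $O(d\log d)$.

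\begin{remark}[Scope]
Q-Loc takes $\sigma$, $M$, $D$ and $T$ as inputs, whereas the step-size of Q-GenX needs none of them. It uses exact centroids, volumes and nets, and we make no claim about its arithmetic cost. Theorem~\ref{thm:main} says nothing when $T<d^C\Lambda^3$, and it does not address the faster rate that \citet{QGenX} state under relative noise.
\end{remark}

\section{Conclusions}
For bounded monotone operators under absolute noise, the optimal rate $\sigma D/\sqrt{KT}$ is attainable with a number of rounds that depends only on the dimension. For fixed $d$, the number of rounds needed for linear speedup is linear in $d$ up to a factor $\log d$. It remains open to close this logarithmic gap, to find the least number of rounds that gives a dimension-free constant, and to obtain the same guarantees without knowing $\sigma$.

\begin{thebibliography}{99}\small
\bibitem[Alistarh et~al.(2017)]{QSGD} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}, 2017.
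\bibitem[Beznosikov et~al.(2020)]{BSG20} A.~Beznosikov, V.~Samokhin, and A.~Gasnikov. Distributed saddle-point problems: Lower bounds, near-optimal and robust algorithms. arXiv:2010.13112, 2020.
\bibitem[Blumer et~al.(1989)]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem[Duchi et~al.(2018)]{DRY18} J.~Duchi, F.~Ruan, and C.~Yun. Minimax bounds on stochastic batched convex optimization. \emph{COLT}, 2018.
\bibitem[Facchinei and Pang(2003)]{FP03} F.~Facchinei and J.-S.~Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem[Gladin et~al.(2023)]{GGD23} E.~Gladin, A.~Gasnikov, and P.~Dvurechensky. Accuracy certificates for convex minimization with inexact oracle. arXiv:2310.00523, 2023.
\bibitem[Haussler and Welzl(1987)]{HW87} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.
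\bibitem[Kannan et~al.(1995)]{KLS95} R.~Kannan, L.~Lov\'asz, and M.~Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 13, 1995.
\bibitem[Levin(1965)]{Lev65} A.~Yu.~Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Dokl.}, 6, 1965.
\bibitem[Lov\'asz and Vempala(2007)]{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem[Marsden et~al.(2025)]{MOSZ25} A.~Marsden, L.~O'Carroll, A.~Sidford, and C.~Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
\bibitem[Nemirovski et~al.(2009)]{NJLS09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19, 2009.
\bibitem[Nemirovski et~al.(2010)]{NOR10} A.~Nemirovski, S.~Onn, and U.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35, 2010.
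\bibitem[Nemirovski and Yudin(1983)]{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(2007)]{Nes07} Yu.~Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. \emph{Math. Program.}, 109, 2007.
\bibitem[Newman(1965)]{New65} D.~J.~Newman. Location of the maximum on unimodal surfaces. \emph{J. ACM}, 12, 1965.
\bibitem[Nguyen et~al.(2025)]{QODA} A.~D.~Nguyen, I.~Markov, F.~Z.~Wu, A.~Ramezani-Kebrya, K.~Antonakopoulos, D.~Alistarh, and V.~Cevher. Layer-wise quantization for quantized optimistic dual averaging. \emph{ICML}, 2025.
\bibitem[Ramezani-Kebrya et~al.(2023)]{QGenX} A.~Ramezani-Kebrya, K.~Antonakopoulos, I.~Krawczuk, J.~Deschenaux, and V.~Cevher. Distributed extra-gradient with optimal complexity and communication guarantees. \emph{ICLR}, 2023. arXiv:2308.09187.
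\bibitem[Salgia et~al.(2025)]{SPCZ25} S.~Salgia, N.~Pavlovic, Y.~Chi, and Q.~Zhao. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222, 2025.
\bibitem[Woodworth et~al.(2021)]{WBSS21} B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
\bibitem[Zhang et~al.(2013)]{ZDW13} Y.~Zhang, J.~Duchi, and M.~Wainwright. Communication-efficient algorithms for statistical optimization. \emph{JMLR}, 14, 2013.
\end{thebibliography}

\appendix
\section{Appendix}\label{app:facts}
\paragraph{Notation.} For vectors, $\|\cdot\|$ is the Euclidean norm. We write $\log$ for the base-2 logarithm, $\ln$ for the natural logarithm, and $u_+=\max\{u,0\}$. Constants in $O(\cdot)$ are absolute. Since $2^{j_0}\ge(2^{40}d^6)^{C_0d}$, a large $C_0$ makes $2^{j_0/4}$ exceed each of the fixed polynomials in $d$ and $2^d$ that appear below.

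\paragraph{Content of the appendix.} Proposition~\ref{prop:enc} is proved in Appendix~\ref{app:enc}. The two parts of Theorem~\ref{thm:main} are proved in Appendices~\ref{app:a} and~\ref{app:b}. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\paragraph{Known facts.} Let $P\subset\R^m$, $1\le m\le d$, be a convex body with center $c$ and ellipsoid $E$.
\begin{enumerate}
\item[(F1)] We have $c+E\subseteq P\subseteq c+(m+1)E\subseteq c+2dE$ \citep{KLS95}.
\item[(F2)] A real log-concave random variable with mean $0$ and variance $1$ is nonnegative with probability at least $1/e$, and its density is at most $1$ \citep[Section 5]{LV07}. Marginals of the uniform distribution on $P$ are log-concave, and $1/e-1/10>1/4$. So for $g\ne0$ the half-space $\{y:\ip g{y-c}\le|g|_*/10\}$ contains at most $3/4$ of the volume of $P$.
\item[(F3)] Ellipsoids in $\R^m$ have VC dimension at most $(d+1)^2$. By the $\varepsilon$-net theorem \citep{HW87,BEHW89}, for $\epsilon\le1/2$ some $O(d^2\epsilon^{-1}\log\epsilon^{-1})$ points of $P$ meet every ellipsoid in $P$ of volume at least $\epsilon\vol P$. Taking $\epsilon=2^{-i/4}$ gives $i$-nets for $i\ge j_0$.
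\item[(F4)] If a convex body $P'$ with ellipsoid $E'$ contains a translate of $\alpha P$, then (F1) and central symmetry give $\alpha E\subseteq2dE'$. By the min-max principle for eigenvalues, $a_i(P')\le a_i(P)+\log(2d/\alpha)$ for all $i$.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:enc} (variance and code-length bounds)}\label{app:enc}
The number of calls and the unbiasedness are immediate. Since $\|x\|\le1$, the coefficient vector has variance at most $\sum_x2\sigma^2\pi(x)^2/n_x\le2\sigma^2/n$ before rounding. Rounding adds at most $K(d+1)\sigma^2/(4K^2dT)\le\sigma^2/(2n)$. The squared norm of an affine function is at most twice the squared Euclidean norm of its coefficients, which gives $5\sigma^2/n$. The weights of all contributions sum to $1$, so each coordinate to be rounded lies in $[-M,M]$. It therefore takes $O(\Lambda)$ bits. \qed

\section{Proof of Theorem~\ref{thm:main}(a) (Q-Loc with $O(d\log d)$ rounds)}\label{app:a}
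We first analyze one run in the units \eqref{eq:units}. Lemmas~\ref{lem:step}--\ref{lem:witness} assume that the queries are accurate. Lemma~\ref{lem:prob} bounds the probability that they are not.

An instance has \emph{defect} $\xi$ if $\ip{F(x)-F(y)}{x-y}\ge-\xi$ for all $x,y\in P$. The first instance has defect $0$, and cuts do not increase the defect. Define the convex function
\[
G_P(x)=\sup_{y\in P}\ip{F(y)}{x-y},
\]
and put $\kappa=2^{-20}d^{-3}$ and $h_j=256d\,2^j$. The instance is \emph{settled at $j$} if $G_P\le h_j$ on $c+\rho E$. It \emph{has level $j$} if, for every $u\in[1,2^j]$, the set $\{x\in P:G_P(x)\le u\}$ contains a translate of $\kappa u2^{-j}P$.

\begin{lemma}[Sublevel sets]\label{lem:sub}
Suppose that the defect is at most $1$, and that $G_P\le h$ on a translate of $\alpha P$ contained in $P$. For $1\le u\le h$, the set $\{x\in P:G_P(x)\le u\}$ contains a translate of $\frac{\alpha u}{2h}P$.
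\end{lemma}
\begin{proof}
For a finitely supported probability measure $\nu$ on $P$ with mean $x_\nu$,
\[
\int\ip{F(y)}{x_\nu-y}\,d\nu(y)=-\frac12\iint\ip{F(y)-F(y')}{y-y'}\,d\nu\,d\nu\le\frac12 .
\]
By the minimax theorem, any finitely many of the compact sets $\{x\in P:\ip{F(y)}{x-y}\le1/2\}$, $y\in P$, have a common point. Hence $G_P(x_0)\le1/2$ for some $x_0\in P$. Shrink the given translate toward $x_0$ by the factor $u/(2h)$. By convexity, $G_P\le1/2+u/2\le u$ on the image.
\end{proof}

By (F1) and Lemma~\ref{lem:sub} with $\alpha=\rho/(2d)$, an instance of defect at most $1$ that is settled at $j$ has level $j$. The instance $(\B,A)$ has level $J$, because $G_\B\le2M\le2^J$ on $\B$.

\begin{lemma}[Localization steps]\label{lem:step}
Let $(P,F)$ have defect at most $1$ and level $j\ge1$.
\begin{enumerate}
\item[(i)] $\Step(j-1)$ uses at most $q=O(d^2\log d)$ test points. Its test ellipsoids lie in $P$ and have volume at least $2^{-bd}\vol P$.
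\item[(ii)] The resulting instance $(P',F)$ is settled at $j-1$. Each test point $x$ of the last repetition satisfies $\ip{F(x)}{x-y}\le170d\,2^{j-1}$ for all $y\in P'$.
\item[(iii)] For $0\le j'<j$, every body arising in $\Step(j-1),\dots,\Step(j')$ contains a translate of $\kappa2^{j'-j}P$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $m=0$ is trivial. Suppose that $x\in P$ is queried at tolerance $u\ge2^{j'}$ and that $y\in P$ has $G_P(y)\le2^{j'}$. Then $\ip{\hat F(x)}{y-x}\le G_P(y)+2u\le3u$, so $y$ survives the cut. This proves (iii).

Now let $u=2^{j-1}$, and let $c$ and $E$ belong to the current body. A test point has $|x-c|\le1/20$. If $|\hat F(x)|_*\ge80u$, its cut lies in $\{y:\ip{\hat F(x)}{y-c}\le|\hat F(x)|_*/10\}$. By (F2), each cut multiplies the volume by at most $3/4$. By (iii), the volume stays above $(\kappa/2)^m\vol P$. So there are $O(d\log d)$ cuts. By (F1), each test ellipsoid has volume at least $(\kappa\rho/(4d))^m\vol P\ge2^{-bd}\vol P$. This proves (i).

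In the last repetition every test point has $|F(x)|_*\le81u$, since the semi-axes of $E$ are at most $1$. For $y\in P'$ this gives $\ip{F(x)}{x-y}\le81u(2d+1/20)\le170du$. By the defect bound, $G_{P'}(x)\le170du+1\le h_{j-1}$. The convex hull of the test points contains $c+\rho E$. Indeed, in coordinates where $c+E$ is the unit ball, its support function is at least $1/(40\sqrt m)-\rho\ge\rho$ on unit vectors. Convexity of $G_{P'}$ now gives (ii).
\end{proof}

The factor $\kappa$ appears only once in (iii), however many steps are made. This is what the count of phases will use. We first analyze the reduction, in the notation of Section~\ref{sec:reduce}.

\begin{lemma}[Dimension reduction]\label{lem:reduce}
Let $(P,F)$ be settled at $j\ge j_0$, with $a_1(P)\ge Wj$ and defect $\xi\le1-8/U$. The two rounds of $\Reduce(j)$ make at most $\sqrt t$ and $\sqrt{t'}$ queries, respectively. Moreover:
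\begin{enumerate}
\item[(i)] $(P^\flat,F^\flat)$ has defect $\xi+8/U$ and level $j$.
\item[(ii)] $|a_i(P^\flat)-a_{i+1}(P)|\le b$ for $1\le i<m$.
\item[(iii)] For every $y\in P_1$ there is $y^\flat\in P^\flat$ such that, for all $v\in P^\flat$,
\[
\ip{F^\flat(v)}{v-y^\flat}\ge(1-\theta)^2\int\ip{F(x)}{x-y}\,d\nu_v(x)-\frac5U .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use $U\ge2^{40}d^6$ and $h_j\le U^2$ throughout. By (F1), a $\delta$-separated subset of $P$ or of its projection has at most $(1+4d/\delta)^{k}$ points, where $k$ is the dimension. So the first round makes at most $U^{6d}=\sqrt t$ queries. The second makes at most $(HU^8)^d=U^{12d^2+13d}\le\sqrt{t'}$.

\emph{The operator is bounded on $P_2$.} Since $h_j+2t\le4t$, the set $c+\rho E$ survives the trimming. Fix $y\in P_2$ and put $r=\theta\rho\ge2U^{-4}$. By convexity, $y+rE\subseteq P_1$. Choose $w$ with $|w|=1$ and $\ip{F(y)}w=|F(y)|_*$. Some point $x$ queried in the first round lies within $U^{-5}\le r/8$ of $y+rw/4$. Then $y'=2x-y\in P_1$, so the cut at $x$ gives
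\[
\ip{F(x)}{x-y}=\ip{F(x)}{y'-x}\le6t .
\]
By the defect bound, $\frac r8|F(y)|_*\le\ip{F(y)}{x-y}\le6t+1$. Hence
\begin{equation}\label{eq:H}
|F(y)|_*\le56t/r\le H\qquad\text{for all }y\in P_2 .
\end{equation}

\emph{The new operator majorizes the old one.} The $z$-coordinates of two points of $P$ differ by at most $4d\,2^{-a_1}$. The hypothesis on $a_1$ gives $2^{-a_1}t'\le U^{-2}$. So replacing $\hat F_z$ by $F_z$ in \eqref{eq:phi} changes the integral by at most $1/U$. This is the point at which the noise in the second round becomes harmless.

By \eqref{eq:H}, we also have $2^{-a_1}|\hat F_z|\le2H$. Thus $|\varphi_v|\le8dH$ on $\bar P_2$. In the first two cases of the definition of $\nu_v$ we have $\varphi_v(v)\le0$. In the third case the integral does not depend on $z'$, and taking $z'$ at one of the two atoms gives $\varphi_v(v)\le2H\eta\le1/U$.

The body $\bar P_2$ contains the $|\cdot|$-ball of radius $\theta(1-\theta)\rho\ge U^{-4}$ around every point of $P^\flat$. Therefore $n_v$ exists, $|n_v|_*\le16dHU^4$, and $|F^\flat|_*\le HU^5$. It follows that
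\begin{equation}\label{eq:round}
|\ip{F^\flat(v)}{w-w^\circ}|\le HU^5\eta\le1/U\qquad\text{for all }v,w\in P^\flat .
\end{equation}
For $v\in\mathcal N$ and $y\in P_2$, the supergradient inequality gives
\[
\int\ip{F(x)}{x-y}\,d\nu_v\le\Big\langle\int F_\perp\,d\nu_v,v-\bar y\Big\rangle+\varphi_v(\bar y)+\frac1U\le\ip{F^\flat(v)}{v-\bar y}+\frac2U .
\]
Together with \eqref{eq:round}, this shows that
\begin{equation}\label{eq:key}
\int\ip{F(x)}{x-y}\,d\nu_v(x)\le\ip{F^\flat(v)}{v-\bar y}+\frac3U\qquad\text{for all }v\in P^\flat,\ y\in P_2 .
\end{equation}

\emph{Proof of (i).} Let $v,w\in P^\flat$. The mean of $\nu_w$ lies in $P_2$ and projects to $w^\circ$. By \eqref{eq:key} and \eqref{eq:round},
\[
\ip{F^\flat(v)}{v-w}\ge\iint\ip{F(x)}{x-x'}\,d\nu_v(x)\,d\nu_w(x')-\frac4U .
\]
Adding the same inequality with $v$ and $w$ exchanged gives the defect bound. Next,
\begin{equation}\label{eq:sand}
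\bar c+\tfrac\rho2\bar E\subseteq P^\flat\subseteq\bar c+2d\bar E .
\end{equation}
Applying \eqref{eq:key} to $y\in c+\frac\rho2E$ gives $G_{P^\flat}\le h_j+3/U\le2h_j$ on the smaller ellipsoid in \eqref{eq:sand}. Lemma~\ref{lem:sub} with $\alpha=\rho/(4d)$ now gives level $j$, since $\alpha/(4h_j)\ge\kappa2^{-j}$.

\emph{Proof of (ii).} The semi-axes of $\bar E$ are $2^{-a_2(P)},\dots,2^{-a_m(P)}$. By \eqref{eq:sand} and (F1), the ellipsoid of $P^\flat$ lies between $\frac\rho{4d}\bar E$ and $2d\bar E$. Also $\log(4d/\rho)\le b$.

\emph{Proof of (iii).} Let $y'=c+(1-\theta)^2(y-c)\in P_2^\theta\subseteq P_2$, and let $y^\flat$ be its projection. For $x\in P$ we have $\ip{F(x)}{x-c}\ge-h_j$. So $\ip{F(x)}{x-y'}\ge(1-\theta)^2\ip{F(x)}{x-y}-2\theta h_j$. Since $2\theta h_j\le2/U$, the claim follows from \eqref{eq:key}.
\end{proof}

Every phase executes at least one step, since $j_0\ge4bd$. So each reduction starts from a settled instance. There are at most $d$ reductions, and the defect never exceeds $8d\,2^{-j_0}\le1$. By Lemma~\ref{lem:step}(i) and the condition in line 2(b), the test ellipsoids of $\Step(j)$ have volume at least $2^{-j/4}\vol P_0$, so the $j$-net meets them. By induction, all instructions can be carried out and the current instance always has level $j$. At the end of line 2 it is settled at $j_0$.

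\begin{lemma}[Number of phases]\label{lem:count}
There are $O(d\log d)$ phases. Hence line 2 uses at most $R_0=O(d\log d)$ rounds.
\end{lemma}
\begin{proof}
Consider a phase other than the last. Let line 2(b) take the body $P$ at level $j$ to the body $P'$ at level $j'>j_0$. Write $a_i=a_i(P)$ and $a_i'=a_i(P')$. Since $P'\subseteq P$, Lemma~\ref{lem:step}(iii) and (F4) give $-b\le a_i'-a_i\le j-j'+b$. So there are numbers $\delta_i\in[0,j-j']$ with $|a_i'-a_i-\delta_i|\le b$.

The loop stopped because $\vol P'<2^{bd-(j'-1)/4}\vol P$. By (F1), this implies $\sum_i(a_i'-a_i)\ge j'/4-2bd$. Since $j'\ge100bd$,
\begin{equation}\label{eq:delta}
\sum_i\delta_i\ge j'/4-3bd\ge j'/5 .
\end{equation}
In particular $j\ge(1+\frac1{5d})j'$. So only $O(d\log W)$ phases end with $j'>j_1/W$.

For the remaining phases we use the potential
\[
\Phi=(d-m)\ln(1+W)+\sum_{i=1}^m\ln\Big(1+\min\Big\{\frac{a_i}j,W\Big\}\Big)\in[0,\,d\ln(1+W)] .
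\]
Since $j'+\delta_i\le j$,
\[
1+\frac{a_i+\delta_i}{j'}\ge\Big(1+\frac{a_i}j\Big)\Big(1+\frac{\delta_i}{j'}\Big).
\]
The map $a\mapsto\ln(1+a/j')$ is $(1/j')$-Lipschitz on $[0,\infty)$. Therefore
\begin{equation}\label{eq:pot}
\ln\Big(1+\frac{a_i'}{j'}\Big)\ge\ln\Big(1+\frac{a_i}j\Big)+\ln\Big(1+\frac{\delta_i}{j'}\Big)-\frac b{j'} .
\end{equation}
If the phase has no reduction, then $a_i'<Wj'$ for all $i$. By \eqref{eq:delta} and \eqref{eq:pot}, $\Phi$ then increases by at least $\ln(6/5)-db/j'\ge0.17$.

If the phase has a reduction, the eliminated axis contributes $\ln(1+W)$ both before and after its removal. By \eqref{eq:pot} and Lemma~\ref{lem:reduce}(ii), $\Phi$ decreases by at most $2db/j'\le0.02$ in such a phase. There are at most $d$ such phases. So there are $O(d\log W)=O(d\log d)$ phases in all.
\end{proof}

We next show that the cuts and reductions keep enough information to bound the value $V$ in \eqref{eq:V}. Let $y^\star\in\B$ attain the maximum on the right of \eqref{eq:V} for the final ledger. Every accurate entry $(\pi,\hat\ell,t)$ satisfies
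\begin{equation}\label{eq:star}
\ell_\pi(y^\star)\ge V-2t .
\end{equation}

\begin{lemma}[Surviving point]\label{lem:witness}
Suppose that $V\ge2$. For every instance $(P,F)$ arising in the run there are $y\in P$ and $\mu\in[1/2,1]$ such that
\begin{equation}\label{eq:wit}
\ip{F(x)}{x-y}\ge\mu\,\ell_{\pi_x}(y^\star)-1\qquad\text{for all }x\in P .
\end{equation}
\end{lemma}
\begin{proof}
We prove this by induction, with $\mu\ge(1-2^{-3j_0})^{2(d-m)}\ge1/2$ and with the error $5(d-m)2^{-j_0}\le1$ in place of $1$. Initially take $y=y^\star$ and $\mu=1$.

Suppose that $x$ is queried at tolerance $t$. By \eqref{eq:star} and \eqref{eq:wit}, we have $\ip{F(x)}{x-y}\ge\mu V-2t-1\ge-2t$. Hence $\ip{\hat F(x)}{y-x}\le4t$. So $y$ survives every cut, including those of a trimming. At a reduction, replace $y$ by the point $y^\flat$ of Lemma~\ref{lem:reduce}(iii) and $\mu$ by $(1-\theta)^2\mu$, and use $\ell_{\pi_v^\flat}=\int\ell_{\pi_x}\,d\nu_v(x)$.
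\end{proof}

Apply this to a last test point of $\Step(j_0)$, and put $u=2^{j_0}$. If $V\ge2$, then Lemma~\ref{lem:step}(ii) gives $\mu(V-2u)-1\le170du$. In every case, therefore,
\begin{equation}\label{eq:Va}
V\le350d\,2^{j_0}=d^{O(d)} .
\end{equation}

\begin{lemma}[Resources and accuracy]\label{lem:prob}
If $\tau\ge8(qJ+R_0)$, then lines 1 and 2 use at most $\tau/2$ time steps and $K$ processors. All their queries are accurate with probability at least $0.98$.
\end{lemma}
\begin{proof}
Since $K\le2^{j_1}$, the number of calls in line 1 is at most
\[
q\sum_{i=j_1}^{J-1}\big(K\tau2^{-3i/2}+1\big)\le2q\tau2^{-j_0/2}+qJ\le\tau/4 .
\]
By Proposition~\ref{prop:enc}, \eqref{eq:units} and Chebyshev's inequality, such a query at tolerance $2^i$ is inaccurate with conditional probability at most $5\cdot2^{-i/2}$. The sum of these bounds is at most $20q2^{-j_0/2}\le0.01$.

Line 2 takes at most $\tau/4$ steps. It is executed only if $j_1>j_0$, and then $2^{j_0}\le K\le2^{j_1}\le2K$. Each of its rounds makes at most $2^{i/2}$ queries at tolerance $2^i$, and only for $j_0\le i\le j_1$. For the reductions this follows from Lemma~\ref{lem:reduce} and $38d^2j\le Wj\le j_1$. The number of processors needed in a round is thus at most
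\[
\sum_{i=j_0}^{j_1}2^{i/2}\big(K2^{-i}+2^{d+1}\big)\le4K2^{-j_0/2}+2^{d+3}\sqrt{2K}\le K .
\]
Each group can make its calls in $s$ steps, and $s\ge\tau/(8R_0)$. A query at tolerance $2^i$ has mean squared error at most $40R_02^i$. So it is inaccurate with conditional probability at most $40R_02^{-i}$. The sum over all queries is at most $160R_0^22^{-j_0/2}\le0.01$.
\end{proof}

We now return to the original units and pass from a constant success probability to a bound in expectation.

\begin{lemma}[Combining runs]\label{lem:boost}
Let $B\ge1$. Suppose that each run $i$ satisfies $\Res(\pi^i)\le B\sigma/\sqrt{K\tau_i}$ with probability at least $1/2$. Then the selected mixture $\pi$ has $\E\Res(\pi)=O(B\varepsilon)$.
\end{lemma}
\begin{proof}
We have $\tau_i\ge T/(16i^2)$. So a successful run has $\Res(\pi^i)\le4Bi\varepsilon$, and the error $\epsilon_i=\|\hat\ell^i-\ell_{\pi^i}\|$ has $\E\epsilon_i^2\le80i^2\varepsilon^2$. Put $S=\sum_i(\epsilon_i-i^4\varepsilon)_+$. The inequality $(x-a)_+\le x^2/(4a)$ gives $\E S\le20\varepsilon\sum_ii^{-2}$. By the selection rule, for every $i$,
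\[
\Res(\pi)\le\max_\B\hat\ell^i+i^4\varepsilon+S\le\Res(\pi^i)+2i^4\varepsilon+2S .
\]
Take for $i$ the first successful run. The runs are independent, so this index equals $k$ with probability at most $2^{1-k}$. If no run succeeds, take $i=1$ and use $\Res(\pi^1)\le2M$. This has probability at most $2^{-I}\le\varepsilon/(2M)$. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We have $I=O(\Lambda)$ and $J=O(\Lambda+j_0)$. Thus $T\ge d^C\Lambda^3$ gives the hypothesis of Lemma~\ref{lem:prob} for every run. The bound on the gap follows from \eqref{eq:Va} and Lemma~\ref{lem:boost}.

Each $\pi_x$ has at most $K$ atoms, because reductions occur only when $K\ge2^{j_0}\ge2^d$. So $\pi^i$ has at most $(d+2)K\le K\tau_i$ atoms, and its final estimate takes at most $2\tau_i$ steps. The total time is at most $3\sum_i\tau_i\le T$. There are $R\le R_0+2$ rounds.

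Outside line 1, a processor sends at most one vector of $O(d\Lambda)$ bits per run and per round, which makes $O(Rd\Lambda^2)$ bits. In line 1, processor 1 sends at most $IqJ$ such vectors in total.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b) (Q-Loc with an absolute constant)}\label{app:b}
The refinement has two stages. Each estimate in it uses all processors and one round. We again use the units \eqref{eq:units}. For a large $C$, the hypothesis on $T$ makes $\tau$ exceed the fixed polynomials in $d$ required below.

\paragraph{First stage.} Let $N_1=qj_0$ and $j_2=\lceil\log(100N_1)\rceil<j_0$. Execute $\Step(j_0-1),\dots,\Step(j_2)$, querying each test point with sample size $\lceil K\tau/(16N_1)\rceil$. There are at most $N_1$ queries, and they take at most $\tau/4$ steps. Each has mean squared error at most $80N_1$. So all are accurate except with probability $80N_1^24^{-j_2}\le0.01$. By Lemma~\ref{lem:step}, the resulting instance $(P,F)$ has $G_P\le h:=h_{j_2}=d^{O(1)}$ on $c+\rho E$.

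\paragraph{Second stage.} We run projected stochastic approximation with clipped weights. Define a Hilbert norm by $\|v\|_\circ^2=\|v\|^2+|v|^2/(2d)^2$. In this norm $P$ has diameter at most $3$. The dual norm satisfies $\|g\|_\bullet\le\min\{\|g\|,2d|g|_*\}$. The bound on $G_P$ implies
\begin{equation}\label{eq:slater}
\ip{F(x)}{x-c}\ge\rho|F(x)|_*-h\ge\frac\rho{2d}\|F(x)\|_\bullet-h\qquad\text{for all }x\in P .
\end{equation}
Let $N=d^{O(1)}$ be as chosen below, and put $\varsigma^2=160N$ and $x_1=c$. For $k=1,\dots,N$, compute two independent estimates $\hat\ell_k$ and $\hat\ell_k'$ of $\ell_{\pi_{x_k}}$, each with sample size $\lceil K\tau/(32N)\rceil$. Their mean squared errors are at most $\varsigma^2$, and all of them together take at most $\tau/4$ steps. Let $\hat F_k$ and $\hat F_k'$ be the corresponding estimates of $F(x_k)$. Set
\[
\phi_k=\frac{100\varsigma}{\max\{100\varsigma,\|\hat F_k'\|_\bullet\}},\qquad
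x_{k+1}=\arg\min_{x\in P}\Big\{\phi_k\ip{\hat F_k}x+\frac{\varsigma\sqrt N}2\|x-x_k\|_\circ^2\Big\}.
\]
Let $w=\frac1N\sum_k\phi_k$. This stage adds only one entry to the ledger:
\begin{equation}\label{eq:entry}
\pi=\frac1{Nw}\sum_k\phi_k\pi_{x_k},\qquad\hat\ell=\frac1{Nw}\sum_k\phi_k\hat\ell_k,\qquad t=100C_1 ,
\end{equation}
where $C_1$ is the absolute constant in \eqref{eq:Z} below.

\paragraph{Analysis.} We condition on the history before the second stage, assuming that all its queries were accurate. Put
\[
Z=\max_{y\in P}\frac1N\sum_k\phi_k\ip{F(x_k)}{x_k-y},\qquad Z'=\Big\|\frac1N\sum_k\phi_k(\hat\ell_k-\ell_{\pi_{x_k}})\Big\| .
\]
The usual telescoping inequality for projected steps gives, for all $y\in P$,
\[
\sum_k\phi_k\ip{\hat F_k}{x_k-y}\le\frac92\varsigma\sqrt N+\frac1{2\varsigma\sqrt N}\sum_k\phi_k^2\|\hat F_k\|_\bullet^2 .
\]
Since $\phi_k\|\hat F_k\|_\bullet\le100\varsigma+\|\hat F_k-\hat F_k'\|$, the right side has expectation $O(\varsigma\sqrt N)$.

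Given $x_k$, the weight $\phi_k$ is independent of $\hat\ell_k$. So the vectors $\zeta_k=\phi_k(F(x_k)-\hat F_k)$ are martingale differences with $\E\|\zeta_k\|^2\le\varsigma^2$. Since $P$ lies in the Euclidean unit ball,
\[
\E\max_{y\in P}\Big|\sum_k\ip{\zeta_k}{x_k-y}\Big|\le\E\Big|\sum_k\ip{\zeta_k}{x_k}\Big|+\E\Big\|\sum_k\zeta_k\Big\|\le2\varsigma\sqrt N .
\]
The same orthogonality, applied to coefficient vectors, gives $\E Z'\le2\varsigma/\sqrt N$. As $\varsigma/\sqrt N=\sqrt{160}$, there is an absolute constant $C_1$ with
\begin{equation}\label{eq:Z}
\E Z_+\le C_1,\qquad\E Z'\le C_1 .
\end{equation}

It remains to show that the clipping keeps most of the weight. If $\phi_k<1$, then $100\varsigma\le\phi_k\|F(x_k)\|_\bullet+\|\hat F_k'-F(x_k)\|$. Averaging over $k$ and using \eqref{eq:slater} gives
\[
100\varsigma\,\E[1-w]\le\frac{2d}\rho(C_1+h)+\varsigma .
\]
Choose the least $N$ for which $\varsigma\ge2d(C_1+h)/\rho$. Then $N=d^{O(1)}$ and $\E[1-w]\le1/50$. By Markov's inequality, with probability at least $0.92$ we have $w\ge1/2$, $Z\le50C_1$ and $Z'\le50C_1$.

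On this event the entry \eqref{eq:entry} is accurate. If $V\ge2$, average \eqref{eq:wit} over the points $x_k$ with weights $\phi_k/(Nw)$, and use \eqref{eq:star}. This gives
\[
\mu(V-200C_1)-1\le Z/w\le100C_1 .
\]
Hence $V\le400C_1+2$ with overall probability at least $0.89$. Lemma~\ref{lem:boost} now applies with an absolute constant $B$.

The refinement adds at most $N_1+2N=d^{O(1)}$ rounds and $\tau/2$ steps. The returned mixture has at most $(d+2)NK\le K\tau$ atoms. The counts of time steps and bits are then the same as in part (a). \qed

\section{Proof of Theorem~\ref{thm:lower} (lower bound on the number of rounds)}\label{app:lower}
Take $D=1$. We allow each processor $T$ calls before \emph{each} round, which only strengthens the protocol. Choose $p>1$ with $\frac p{p-1}\cdot\frac Rd=\gamma$, and define $\varrho\in(0,1/8)$ by
\begin{equation}\label{eq:varrho}
e^{p/8}(8\varrho)^{d(1-1/p)}=\frac1{16RK}.
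\end{equation}

\paragraph{The operator.} Let $r_j=\varrho^j$ and $z_0=0$. For $j=1,\dots,R+1$, draw $z_j$ uniformly from the ball of radius $r_{j-1}/8$ around $z_{j-1}$. Let $B_j$ be the open ball of radius $r_j$ around $z_j$. Every point of $B_{j+1}$ is at distance less than $r_j/4$ from $z_j$, so these balls are nested. Put $\vartheta_j=2^{-j}\sigma/(d\sqrt T)$, $\beta_1=0$, $\beta_{j+1}=\beta_j+\vartheta_jr_j/4$, and
\[
f_j(x)=\vartheta_j\|x-z_j\|+\beta_j .
\]
On $B_{j+1}$ we have $f_j<\beta_{j+1}\le f_{j+1}$. Outside $B_j$ we have
\[
f_{j+1}(x)\le\beta_j+\frac{\vartheta_jr_j}4+\frac{\vartheta_j}2\Big(\|x-z_j\|+\frac{r_j}8\Big)<f_j(x).
\]
Let $A_j(x)$ be the gradient of the first function that attains $\max_{i\le j}f_i(x)$, with the convention $\nabla f_i(z_i)=0$. This is a subgradient of a convex function, so $A_j$ is monotone. It depends only on $z_1,\dots,z_j$, and $\|A_j\|\le\vartheta_1$.

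Set $A=A_{R+1}$. The two comparisons above show that $A=A_j$ outside $B_j$, and that $A=\nabla f_{R+1}$ on $B_{R+1}$. So $z_{R+1}$ solves \eqref{eq:VI} and lies in the interior of $\B$. Letting $y$ tend to $z_{R+1}$ along the segment from $\hat x$ gives
\begin{equation}\label{eq:gaplow}
\Gap_\B(\hat x)\ge\vartheta_{R+1}\|\hat x-z_{R+1}\| .
\end{equation}

\paragraph{The oracle.} Let $\mathbb P_0$ be the uniform distribution on the $2d$ signed coordinate vectors $\omega$. For an operator $A'$ with $\|A'\|\le\vartheta_1$, the oracle at $x$ returns $\sigma\omega$, where $\omega$ has density $1+X$ with respect to $\mathbb P_0$ and $X=d\ip{A'(x)}\omega/\sigma$. We have $\E_0X=0$ and $|X|\le1/(2\sqrt T)$. The oracle has mean $A'(x)$ and satisfies Assumption~\ref{as:noise} with $M=\sigma$.

Hoeffding's lemma gives $\E_0(1+X)^p\le\E_0e^{pX}\le e^{p^2/(8T)}$. So the likelihood ratio of $T$ adaptive calls, against uniform answers, has $p$-th moment at most $e^{p^2/8}$. Also, the Kullback--Leibler divergence between two such laws for a single answer is at most $\E_0[(X-X')^2/(1+X')]\le2/T$.

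\paragraph{A comparison process.} Consider the process in which the calls between rounds $j-1$ and $j$ are answered using $A_j$ in place of $A$. Everything that happens up to round $j-1$ is then independent of $z_j$, given $z_1,\dots,z_{j-1}$. Condition on this history, on these centers and on the random coins of the protocol. Fix one processor and one of its next $T$ calls.

If this processor received uniform answers, its query point would be independent of $z_j$. It would then lie in $B_j$ with probability at most $(8\varrho)^d$. By H\"older's inequality and \eqref{eq:varrho}, the corresponding probability in the comparison process is at most $1/(16RK)$.

A call outside $B_j$ has the same answer distribution in the comparison process and in the true process. By the chain rule, the divergence of the first process from the second, including the centers, is at most
\[
RKT\cdot\frac2T\cdot\frac1{16RK}=\frac18 .
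\]
By Pinsker's inequality, their total variation distance is at most $1/4$.

In the comparison process, $\hat x$ is independent of $z_{R+1}$ given $z_1,\dots,z_R$. So $\|\hat x-z_{R+1}\|<r_R/16$ has probability at most $2^{-d}\le1/4$. In the true process it has probability at most $1/2$. By \eqref{eq:gaplow} and \eqref{eq:varrho},
\[
\E[\Gap_\B(\hat x)]\ge\frac{\vartheta_{R+1}\varrho^R}{32}=c_0(d,R,\gamma)\,\frac{\sigma}{K^\gamma\sqrt T}.
\]
Some choice of the centers attains at least this average. \qed

\begin{remark}[Optimality of the rate]\label{rem:rate}
The bound $\Omega(\sigma D/\sqrt{KT})$ for unrestricted communication follows from the classical two-point argument \citep{NY83}. Let $D=1$, let $\mathbf u$ be a unit vector, and put $\vartheta=\sigma/(8\sqrt{KT})$. Take $A_\pm(x)=\vartheta\operatorname{sgn}(\ip x{\mathbf u}\mp1/2)\,\mathbf u$, with unbiased oracles that return $\sigma\mathbf u$ or $-\sigma\mathbf u$. Each call contributes at most $1/(8KT)$ to the divergence, so the two transcripts are within total variation distance $1/4$. Under $A_\pm$ the gap is at least $\vartheta|\ip{\hat x}{\mathbf u}\mp1/2|$. For one of the two operators, the expected gap is therefore at least $3\vartheta/16$.
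\end{remark}

\end{document}
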